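# The Cost of Degeneracy in the Lin–Moré Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the trust region Newton method of Lin and Moré loses when strict complementarity fails and the linear systems are solved to a fixed relative accuracy $\xi$. Assume that the iterates converge to a point that satisfies the strong second-order sufficiency condition. Let $\kappa$ be the condition number of the Hessian on the exposed face, and set $\chi=(\kappa+1)/(2\sqrt\kappa)$. The worst R-linear rate, over all problems, parameters, and admissible steps, is $\min\{1,\xi\sqrt\chi\}$ with one degenerate constraint and $\min\{1,\xi\chi\}$ with two or more. For $\xi\le\frac12$ and $\xi^2\kappa$ above a constant, we construct a quadratic with five variables and two bounds on which the method, with unpreconditioned conjugate gradients in exact arithmetic, needs order $\xi^2\kappa$ iterations for every digit from an open set of starting points. For fixed parameters this order is optimal. A different stopping test restores the rate $\xi$.

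## 1 Introduction

We study the rate of convergence of the trust region Newton method of Lin and Moré [13] for the problem

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

where $f$ is twice continuously differentiable and $\Omega\subset\mathbb R^n$ is a polyhedron. Our upper bounds hold for any polyhedron, while our examples need only nonnegativity constraints.

The method, which underlies the code TRON, solves linear systems on faces of $\Omega$ to a relative accuracy $\xi$, the *forcing term*. Assume that the iterates converge to a point $x^*$ that satisfies the strong second-order sufficiency condition, and let $\kappa$ be the condition number of the Hessian on the face exposed by $-\nabla f(x^*)$. Lin and Moré prove, without strict complementarity, that the rate of convergence is at most $\kappa\xi$. Under strict complementarity the method eventually becomes an unconstrained inexact Newton method, and the theorem of Dembo, Eisenstat, and Steihaug [5] gives the R-linear rate $\xi$ for every $\kappa$. Both results yield superlinear convergence if the forcing terms tend to zero. For a fixed forcing term, however, they are far apart, and we ask how much of the gap is due to degeneracy.

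We obtain three main results. The first is the *exact worst-case rate*. Let $d$ be the number of active bounds with a zero multiplier; Section 2 gives a geometric definition for polyhedra. The supremum of the R-linear rate over all problems, parameters, and admissible steps is

$$\min\{1,\ \xi\chi^{p/2}\},\qquad \chi=\frac{\kappa+1}{2\sqrt\kappa},\qquad p=\min\{d,2\}.\tag{1.2}$$

Thus each of the first two degenerate constraints costs a factor of order $\kappa^{1/4}$, and further ones cost nothing. For $\xi=0.01$ and $\kappa=10^4$ the three rates are about $0.01$, $0.07$, and $0.5$, while $\kappa\xi=100$.

The second result concerns *larger forcing terms*. Convergence is linear for every $\xi$. Up to a factor determined by the Cauchy steps, the number of iterations per digit is $O(1+\xi^2\kappa)$, and $O(1+\xi^4\kappa)$ if $d=1$. Admissible steps attain both orders.

The third result shows that *conjugate gradient steps* attain the order $\xi^2\kappa$. For $\xi\le\frac12$ and $\xi^2\kappa$ above a constant, we construct a strictly convex quadratic with five variables and two bounds on which every iteration reduces the error in $f$ by a fraction $O(1/(\xi^2\kappa))$. This holds on an open set of starting points and for all Cauchy steps that the theory allows, provided the conjugate gradient method is run in exact arithmetic and without a preconditioner. For fixed $\xi$, Newton's method then needs order $\kappa$ iterations per digit, as does the gradient projection method.

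Lescrenier [12] proved superlinear convergence without strict complementarity for bound constraints, and Lin and Moré extended the result to polyhedra and projected searches. We know of no improvement of their bound $\kappa\xi$ for this method, and of no lower bound. The closest earlier work concerns other inexact methods. Martínez and Qi [14] obtained linear convergence for semismooth equations when the forcing term is sufficiently small, and it is known that in their setting $\xi<1$ is not enough. Smallness conditions also appear in [7, 11]. Lee and Wright [10] obtain superlinear rates under a different kind of degeneracy, a singular Jacobian. The exponential lower bounds for active set methods in [4, 6] concern finite termination in growing dimension. Our bounds concern the asymptotic rate on a fixed problem, after the exposed face has been identified.

Section 2 describes the method and the results of [13] that we use. Section 3 contains the upper bounds, and Section 4 shows that admissible steps attain (1.2) and the order $\xi^4\kappa$. Section 5 presents the conjugate gradient example. Section 6 shows that the loss disappears if the residual is compared with a different vector.

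## 2 The Newton Method

Let $P$ be the projection onto $\Omega$, and let $\mathcal A(x)$ be the set of constraints active at $x$. We write $V(x)$ for the subspace orthogonal to the active constraint normals. At the iterate $x_k$ the method has a trust region bound $\Delta_k$ and the model

$$q_k(x)=\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,\nabla^2f(x_k)(x-x_k)\rangle .$$

Its parameters include positive constants $\mu_0<\frac12$, $\mu_*<\mu_1$, and $\gamma_1,\gamma_2,\gamma_3$.

The iteration starts with a Cauchy point $x_k^C=P[x_k-\alpha_k\nabla f(x_k)]$ such that

$$q_k(x_k^C)\le\mu_0\langle\nabla f(x_k),x_k^C-x_k\rangle,\qquad\|x_k^C-x_k\|\le\mu_1\Delta_k.\tag{2.1}$$

Here $\alpha_k\le\gamma_3$. Moreover, either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\tilde\alpha_k$ for some $\tilde\alpha_k>0$ whose step $\tilde s=P[x_k-\tilde\alpha_k\nabla f(x_k)]-x_k$ satisfies

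$$q_k(x_k+\tilde s)\ge(1-\mu_0)\langle\nabla f(x_k),\tilde s\rangle\quad\text{or}\quad\|\tilde s\|\ge\mu_1\Delta_k .$$

The method then generates feasible minor iterates $x_{k,1}=x_k^C,x_{k,2},\dots,x_{k,m+1}$ within distance $\mu_1\Delta_k$ of $x_k$. They satisfy $\mathcal A(x_{k,j})\subset\mathcal A(x_{k,j+1})$ and

$$q_k(x_{k,j+1})\le q_k(x_{k,j})+\mu_0\min\{\langle\nabla q_k(x_{k,j}),x_{k,j+1}-x_{k,j}\rangle,0\}.\tag{2.2}$$

The number of minor iterates is bounded, and a minor iterate may be repeated. Let $P_k$ be the orthogonal projection onto $V_k=V(x_{k,m})$. The stopping test, which is (5.8) in [13], is

$$\|P_k\nabla q_k(x_{k,m+1})\|\le\xi\,\|P_k\nabla f(x_k)\|.\tag{2.3}$$

It is imposed whenever $\|x_{k,m+1}-x_k\|\le\mu_*\Delta_k$. Steps that meet these requirements are *admissible*.

The usual ratio of actual to predicted reduction decides whether $x_{k+1}=x_{k,m+1}$ and governs $\Delta_{k+1}$. If $f$ is quadratic, then every step is accepted and $\Delta_k$ never decreases.

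We assume that no iterate is stationary and that $\{x_k\}$ converges to a stationary point $x^*$. Following Burke and Moré [3], consider the exposed face and the subspace parallel to it,

$$E=\operatorname{argmin}\{\langle\nabla f(x^*),x\rangle:x\in\Omega\},\qquad S=\operatorname{span}(E-x^*).$$

Let $P_S$ be the orthogonal projection onto $S$, and let $H$ be the restriction of $P_S\nabla^2f(x^*)$ to $S$. We assume the *strong second-order sufficiency condition*, which says that $H$ is positive definite. Let $\nu_1\le\nu_2$ be the extreme eigenvalues of $H$, and define

$$\kappa=\nu_2/\nu_1,\qquad\|v\|_H^2=\langle v,Hv\rangle,\qquad e_k=x_k-x^*,\qquad R=\limsup_{k\to\infty}\|e_k\|^{1/k}.$$

The number of iterations per digit is $1/\log_{10}(1/R)$. We measure degeneracy by

$$d=\dim S-\dim V(x^*).$$

This number does not depend on the representation of $\Omega$. It vanishes exactly when $x^*$ is in the relative interior of $E$, that is, under strict complementarity.

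The following facts are Theorems 3.2, 3.3, and 5.3 and inclusion (5.9) of [13]. They do not depend on (2.3).

**Theorem 2.1** *Under the assumptions above, $\Delta_k$ is bounded away from zero. For all large $k$ the step is accepted, and $x_k$ and all minor iterates belong to $E$. Moreover, $V(x)\subset S$ for every $x\in E$.*

We need two estimates, one from the stopping test and one from the Cauchy step.

**Lemma 2.2** *Under the assumptions above, $\omega=2\mu_0\nu_2\liminf\alpha_k$ is positive. For all large $k$,*

$$V(x^*)\subset V_k\subset S,\qquad e_{k+1}\in V(x_{k+1})\subset V_k,\tag{2.4}$$

*and*

$$\|P_kHe_{k+1}\|\le\xi\|P_kHe_k\|+o(\|e_k\|),\tag{2.5}$$

$$\|e_{k+1}\|_H^2\le\|e_k\|_H^2-\frac{\omega}{\nu_2}\|P_kHe_k\|^2+o(\|e_k\|^2).\tag{2.6}$$

**Proof.** Let $y$ be $x_k$ or a minor iterate. Then $y-x_k\in S$ and $q_k(y)\le0$. Since $P_S\nabla f(x^*)=0$ and $H$ is positive definite, $\|y-x_k\|=O(\|e_k\|)$. Taylor's theorem now gives

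$$\begin{aligned}P_S\nabla q_k(y)&=H(y-x^*)+o(\|e_k\|),\\ 2q_k(y)&=\|y-x^*\|_H^2-\|e_k\|_H^2+o(\|e_k\|^2).\end{aligned}\tag{2.7}$$

The minor iterates converge to $x^*$, so eventually $\mathcal A(x_{k,m})\subset\mathcal A(x_{k+1})\subset\mathcal A(x^*)$. Together with Theorem 2.1 this proves (2.4). The steps tend to zero, so (2.3) is eventually imposed, and (2.7) turns it into (2.5).

Any step $s=P[x_k-\alpha\nabla f(x_k)]-x_k$ satisfies $\langle\nabla f(x_k),s\rangle\le-\|s\|^2/\alpha$. The two alternatives for $\tilde\alpha_k$ therefore imply, respectively,

$$\tilde\alpha_k\|\nabla^2f(x_k)\|\ge2\mu_0,\qquad\tilde\alpha_k\|\nabla f(x_k)\|\ge\mu_1\Delta_k.\tag{2.8}$$

Hence $\omega>0$. Next, $x_k-\alpha_k\nabla f(x_k)-x_k^C$ is normal to $\Omega$ at $x_k^C$, and is thus orthogonal to $V_k\subset V(x_k^C)$. It follows that $P_k(x_k^C-x_k)=-\alpha_kP_k\nabla f(x_k)$. By (2.1) and (2.2),

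$$q_k(x_{k+1})\le-\frac{\mu_0}{\alpha_k}\|x_k^C-x_k\|^2\le-\mu_0\alpha_k\|P_k\nabla f(x_k)\|^2 .$$

This inequality and (2.7) yield (2.6). ■

## 3 Rates of Convergence

The stopping test makes the gradient small on $V_{k-1}$, but the next tolerance is computed from the gradient on $V_k$. The rate is decided by how much larger the second vector can be.

Since $(H-\nu_1I)(\nu_2I-H)$ is positive semidefinite,

$$\|Hv\|^2+\nu_1\nu_2\|v\|^2\le(\nu_1+\nu_2)\langle v,Hv\rangle .$$

The arithmetic-geometric mean inequality then gives $\|Hv\|\|v\|\le\chi\langle v,Hv\rangle$, which is a form of the Kantorovich inequality. If $Q$ is an orthogonal projection with $Qv=v$, then $\langle v,Hv\rangle\le\|v\|\|QHv\|$. Therefore

$$\|Hv\|\le\chi\|QHv\|,\qquad\nu_1^2\|v\|^2\le\nu_1\|v\|_H^2\le\|QHv\|^2.\tag{3.1}$$

**Theorem 3.1** *Under the assumptions of Section 2, $R\le\xi\chi^{p/2}$, where $p=\min\{d,2\}$.*

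**Proof.** Set $t_k=\|P_{k-1}He_k\|$. By (2.4), we can apply (3.1) with $v=e_k$ and $Q=P_{k-1}$. Thus $\|e_k\|\le t_k/\nu_1$, and (2.5) gives

$$t_{k+1}\le(\xi\chi+o(1))\,t_k .$$

If $V_k\subset V_{k-1}$, then $\|P_kHe_k\|\le t_k$, and the factor $\chi$ can be omitted. For $d=0$ this is eventually always the case. For $d=1$ the subspace $V_k$ is either $V(x^*)$ or $S$, so the inclusion holds for at least one of any two consecutive indices. The result follows by multiplying these inequalities. ■

When this bound exceeds one, the Cauchy step takes over. A large tolerance requires a large gradient on $V_k$, and a large gradient forces a decrease.

**Theorem 3.2** *Under the assumptions of Section 2, and for every $\xi>0$,*

$$\limsup_{k\to\infty}\frac{\|e_{k+1}\|_H^2}{\|e_k\|_H^2}\le\Big(1+\frac{\omega}{\xi^2\kappa}\Big)^{-1}.$$

*If $d=1$, then also*

$$\limsup_{k\to\infty}\frac{\|e_{k+3}\|_H^2}{\|e_k\|_H^2}\le\Big(1+\frac{\omega}{\xi^4\kappa}\Big)^{-1}.$$

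**Proof.** By (3.1) and (2.5),

$$\nu_1\|e_{k+1}\|_H^2\le t_{k+1}^2\le\xi^2\|P_kHe_k\|^2+o(\|e_k\|^2).$$

Using this to eliminate $\|P_kHe_k\|^2$ from (2.6) proves the first bound.

If $d=1$, then $V_{j+1}\subset V_j$ for $j=k$ or for $j=k+1$. For this $j$, two applications of (2.5) give

$$\nu_1\|e_{j+2}\|_H^2\le t_{j+2}^2\le\xi^4\|P_jHe_j\|^2+o(\|e_j\|^2).$$

By (2.6), one iteration increases $\|e_k\|_H$ by a factor of at most $1+o(1)$. Hence (2.6) at index $j$ yields

$$\Big(1+\frac{\omega}{\xi^4\kappa}\Big)\|e_{j+2}\|_H^2\le(1+o(1))\|e_j\|_H^2,$$

and the second bound follows. ■

Theorem 3.2 removes the requirement in [13, Theorem 5.4] that $\xi$ be small, with Q-linear convergence now measured in the norm $\|\cdot\|_H$. The number of iterations per digit is $O(1+\xi^2\kappa/\omega)$, and $O(1+\xi^4\kappa/\omega)$ if $d=1$.

## 4 Extremal Problems

In all our examples $f$ is a positive definite quadratic form and $\Omega$ is a cone with nonempty interior. Thus $x^*=0$, all multipliers vanish, and $S=\mathbb R^n$. The method is invariant under orthogonal changes of variables, so constraints with mutually orthogonal normals are equivalent to bounds.

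Every point that we generate lies in the ellipsoid $\{x:f(x)\le f(x_0)\}$. We scale $x_0$ so that this ellipsoid is small relative to $\Delta_0$, and then the trust region plays no role. Condition (2.1) holds whenever $\alpha_k\nu_2\le1$. A minor step from $y$ to $y^+$ satisfies (2.2) whenever

$$\langle\nabla f(y^+),y^+-y\rangle\le0,\tag{4.1}$$

because then $f(y^+)-f(y)\le\frac12\langle\nabla f(y),y^+-y\rangle\le0$.

**Theorem 4.1** *Let $\kappa>1$, $d\ge0$, and $\xi>0$ be such that $\rho=\xi\chi^{p/2}<1$, where $p=\min\{d,2\}$. There is a strictly convex quadratic problem with $d+2$ variables, $d$ degenerate bounds, and condition number $\kappa$ with the following property. If $\alpha$ and $\mu_0$ are sufficiently small, then some sequence of admissible steps with $\alpha_k=\alpha$ has $R=\rho$.*

**Proof.** We use $m=1$ throughout. For $d=0$, take the Hessian $\operatorname{diag}(1,\kappa)$ and $x_k=(\xi^k,0)$. Then (2.3) is an equality, and (4.1) holds if $\alpha\le1-\xi$.

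For the other cases define

$$B=\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&-\sqrt\kappa(\kappa-1)\\-\sqrt\kappa(\kappa-1)&2\kappa\end{pmatrix},\qquad v=\begin{pmatrix}0\\1\end{pmatrix}.$$

The matrix $B$ has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are $1$ and $\kappa$. Moreover,

$$(Bv)_1<0,\qquad(Bv)_2=\sqrt\kappa/\chi,\qquad\|Bv\|=\sqrt\kappa .$$

For $d=2$, minimize $\frac12\langle y,By\rangle+\frac12\langle z,Bz\rangle$ subject to $y_1\ge0$ and $z_1\ge0$. Let $x_k=\rho^k(v,0)$ for even $k$ and $x_k=\rho^k(0,v)$ for odd $k$. The Cauchy step from $x_0$ releases $y_1$ and leaves $z=0$, so $V_0=\{z_1=0\}$. The two sides of (2.3) are $\rho\sqrt\kappa/\chi$ and $\xi\sqrt\kappa$, which are equal. The other iterations follow by symmetry and homogeneity. For $d>2$, add uncoupled nonnegative variables with unit curvature that remain at zero.

For $d=1$, minimize $\frac12\langle y,By\rangle+\frac12\sqrt\kappa\,t^2$ subject to $y_1\ge0$. Let

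$$x_{2j}=\rho^{2j}(v,0),\qquad x_{2j+1}=\rho^{2j}(0,\xi).$$

Then $V_0=\mathbb R^3$, and both sides of (2.3) equal $\xi\sqrt\kappa$. Next $V_1=\{y_1=0\}$, and the two sides are $\rho^2\sqrt\kappa/\chi$ and $\xi^2\sqrt\kappa$, which are again equal.

It remains to check (2.2) for $d\ge1$. In each case $f(x_{k+1})=\rho^2f(x_k)$, and $x_k^C$ and $x_{k+1}$ lie in different blocks. Hence (2.2) reads

$$\rho^2f(x_k)\le(1-2\mu_0)f(x_k^C).\tag{4.2}$$

Since $f(x_k^C)\ge(1-\alpha\kappa)^2f(x_k)$ for $\alpha\kappa\le1$, this holds for small $\alpha$ and $\mu_0$. ■

A step that is admissible for one forcing term is admissible for any larger one. Theorems 3.1 and 4.1 therefore establish (1.2).

Small parameters are not always needed. For $d\ge2$, exact minimization along the gradient shows that

$$\frac{f(x_k^C)}{f(x_k)}\ge\frac{(\kappa-1)^2}{2(\kappa^2+1)}$$

for every $\alpha_k$. Thus, if $\kappa\ge4$ and $\xi\chi\le\frac12$, then (4.2) holds for every Cauchy step with the value $\mu_0=0.01$ used in [13]. In this example $\mathcal A(x_k)=\mathcal A(x^*)$ for all $k$. Even exact identification of the active set by the major iterates does not restore the rate $\xi$.

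We now show that the order in the second bound of Theorem 3.2 is correct.

**Theorem 4.2** *Let $0<\xi<1$ and $\xi^4\kappa\ge24$. There is a strictly convex quadratic problem with three variables, one degenerate bound, and condition number $\kappa$ such that, for any $\mu_0$ and any Cauchy steps with $\alpha_k\nu_2\le2$, some sequence of admissible steps has $R=1-12/(\xi^4\kappa)$.*

**Proof.** Set $\epsilon=1/\kappa$, $b=3\epsilon/\xi^2$, $c=2\epsilon/\xi$, and $\rho=1-12\epsilon/\xi^4\ge\frac12$. Minimize $\frac12(y_1^2+y_2^2+\epsilon y_3^2)$ subject to $y_1+by_3\ge0$, and let

$$x_0=(-b,0,1),\qquad x_1=(0,c,\rho),\qquad x_{k+2}=\rho^2x_k .$$

By homogeneity we need only check $k=0$ and $k=1$. Both Cauchy points are interior. For $k=0$ take $m=1$. Then (2.3) holds because

$$\|\nabla f(x_1)\|\le3\epsilon/\xi=\xi b\le\xi\|\nabla f(x_0)\| .$$

For $k=1$ take $x_{1,2}=x_{1,3}=x_2$, so that $V_1$ is spanned by $x_0$ and $(0,1,0)$. Since $b^2\le\epsilon$,

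$$\|P_1\nabla f(x_2)\|\le b^2+\epsilon\le\xi c\le\xi\|P_1\nabla f(x_1)\| .$$

For the two nonzero minor steps, the left side of (4.1) equals

$$c^2-\epsilon\rho(1-\rho-\alpha_0\epsilon)\qquad\text{and}\qquad\rho^3\big[\rho b^2-\epsilon(1-\rho-\alpha_1\epsilon)\big].$$

Both are negative because $1-\rho-\alpha_k\epsilon\ge10\epsilon/\xi^4$. ■

Restrictions on $\alpha_k\nu_2$, here and in the next section, can be met by scaling. If we multiply $f$ by a constant so that $\nu_2=1/(2\gamma_3)$, then every allowed Cauchy step has $\alpha_k\nu_2\le\frac12$. In our examples $\nabla f(x_k)\to0$, so (2.8) also bounds $\omega$ below by a positive constant that depends only on the parameters. The lower bounds then match Theorem 3.2 up to such a constant.

## 5 Conjugate Gradient Steps

The steps in Section 4 were chosen to be bad. We now compute the minor iterates as in [13, Section 6], in exact arithmetic and with no preconditioner.

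At a minor iterate $y$, the conjugate gradient method is applied to $q_k(y+w)$ on $V(y)$, starting from $w=0$. It stops at the first residual whose norm is at most $\xi$ times the norm of the projection of $\nabla f(x_k)$ onto $V(y)$. A projected search follows, which accepts the first trial point $P[y+w]$ if (2.2) holds. The major iteration ends if (2.3) holds, and otherwise the process is repeated.

In our example the conjugate gradient method always stops one step before it would find the solution. The first lemma describes this step. Its ingredients are classical [9], and the reciprocal relation between $g$ and $z$ is the source of the two-cycles of restarted gradient methods studied by Akaike [1] and Forsythe [8].

**Lemma 5.1** *Let $A=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $\theta_1>\dots>\theta_n>0$ and $n\ge2$, and let $g$ have no zero component. Let $w_j$ and $r_j=g+Aw_j$ be the conjugate gradient iterates and residuals for $\langle g,w\rangle+\frac12\langle w,Aw\rangle$, with $w_0=0$. Set $\pi(\theta)=\prod_i(\theta-\theta_i)$ and*

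$$z_i=\frac{g_n^2\,\pi'(\theta_n)}{g_i\,\pi'(\theta_i)},\qquad D=\sum_{i<n}\frac{(z_i-g_i)^2}{\theta_i},\qquad m_j=\frac{(r_j)_n^2}{\|r_j\|^2}.$$

*Then $r_{n-1}$ is parallel to $z$, and $r_{n-2}$ is parallel to the component of $Az$ orthogonal to $z$. Moreover, $m_0+\dots+m_{n-1}=1$, and for $j\le n-1$,*

$$\|w_j\|_A^2\le D,\qquad|(r_j)_n-g_n|\le\sqrt{\theta_nD}.$$

**Proof.** The Krylov spaces $K_j=\operatorname{span}\{g,\dots,A^{j-1}g\}$ have dimension $j$ for $j\le n$. Hence $r_0,\dots,r_{j-1}$ is an orthogonal basis of $K_j$. Expanding the last unit vector in the basis of $K_n$ gives $\sum m_j=1$.

The interpolation identity $\sum_i\theta_i^l/\pi'(\theta_i)=0$, valid for $0\le l\le n-2$, shows that $z\perp K_{n-1}$ and $Az\perp K_{n-2}$. Since $z$ is not an eigenvector, the claims on $r_{n-1}$ and $r_{n-2}$ follow.

Write $r_{n-1}=tz$. Then $\langle z,A^{-1}(tz-g)\rangle=\langle z,w_{n-1}\rangle=0$, so $t$ minimizes $\|tz-g\|_{A^{-1}}$. As $z_n=g_n$,

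$$\|w_{n-1}\|_A^2=\|tz-g\|^2_{A^{-1}}\le\|z-g\|_{A^{-1}}^2=D .$$

The value of the quadratic at $w_j$ is $-\frac12\|w_j\|_A^2$, so $\|w_j\|_A$ increases with $j$. Finally, $|(r_j)_n-g_n|=\theta_n|(w_j)_n|\le\sqrt{\theta_n}\,\|w_j\|_A$. ■

We now define the problem. Given $0<\xi\le\frac12$, a condition number $\kappa$, and a small $h>0$, set

$$N^2=\frac{1.01}{\xi^2}-\frac32,\qquad\sigma=\frac{h^3}{N^2},\qquad\epsilon=\frac3{\kappa\sigma}.$$

Then $N^2\ge\frac52$. We assume that $\kappa$ is so large that $\epsilon\le h$. With $a=1-h^2$ and $b=(1-\epsilon^2a^2)^{1/2}$, let

$$H=\operatorname{diag}(3,2,1,\sigma,\epsilon\sigma),\qquad c_\pm=(b,\ N,\ \pm N,\ \pm1,\ \epsilon a),$$

and consider

$$\min\big\{\tfrac12\langle x,Hx\rangle:\langle c_+,x\rangle\ge0,\ \langle c_-,x\rangle\ge0\big\}.\tag{5.1}$$

The condition number of $H$ is $\kappa$. The normals are orthogonal, with $\|c_\pm\|^2=2N^2+2$, so (5.1) is a problem with two bounds. Changing the signs of the third and fourth variables exchanges the two constraints.

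Almost all of $f$ is carried by the fifth variable, which hardly moves. The fourth variable changes sign at each iteration and takes the iterate just outside $\Omega$. Projection and minimization on the face then leave a gradient whose component normal to the face is of order $1/\xi$ times its component along the face. The next Cauchy step releases the constraint, and the normal component restores the old tolerance.

In the rest of this section the constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity that tends to zero with $h$, uniformly in $N^2\ge\frac52$, in $\epsilon\le h$, and in the points and Cauchy steps considered. We write $u=(0,0,0,0,1)$.

We first describe the Hessian on a face.

**Lemma 5.2** *Let $h$ be small. The quadratic form of $H$, restricted to $W=c_-^\perp$, has eigenvalues*

$$\theta_1\in(\tfrac52,3-\delta),\quad\theta_2\in(\tfrac54,\tfrac74),\quad\theta_3\in(\delta,\tfrac12),\quad\theta_4\in(0,\sigma),\qquad\delta=\frac1{4N^2}.$$

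*Unit eigenvectors $v_i$ can be chosen so that $v_4=u+O(h)$. They satisfy $\langle v_i,Hc_-\rangle^2=O(\theta_iN^2)$ for all $i$, and $|\langle v_i,Hc_-\rangle|$ is bounded below by a positive absolute constant for $i\le3$.*

**Proof.** The function $\phi(\theta)=\langle c_-,(H-\theta I)^{-1}c_-\rangle$ has one zero between any two consecutive eigenvalues of $H$. At such a zero, $(H-\theta I)^{-1}c_-$ lies in $W$ and is an eigenvector of the restricted form. This gives all four eigenvalues and shows that $\theta_4<\sigma$.

At the points $\delta,\frac12,\frac54,\frac74,\frac52,3-\delta$ we have

$$\frac{\phi(\theta)}{N^2}=\frac1{2-\theta}+\frac1{1-\theta}+\frac1{N^2}\Big(\frac1{3-\theta}-\frac1\theta\Big)+o(1).$$

The explicit part is odd about $\frac32$. It is less than $-2$ at $\delta$ and at $\frac54$, and greater than $2$ at $\frac12$. These signs locate $\theta_1,\theta_2,\theta_3$.

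For $i\le3$, the eigenvalue $\theta_i$ is at distance at least $\frac14$ from $1$ and $2$, and at least $\delta/2$ from the other eigenvalues of $H$. Hence $\|(H-\theta_iI)^{-1}c_-\|=O(N^2)$. The lower bound follows from

$$|\langle v_i,Hc_-\rangle|=|\langle(H-\theta_iI)v_i,c_-\rangle|=\frac{\|c_-\|^2}{\|(H-\theta_iI)^{-1}c_-\|}.$$

The upper bound is the Cauchy–Schwarz inequality $\langle v_i,Hc_-\rangle^2\le\theta_i\|c_-\|_H^2$.

Since $\|v_4\|_H^2<\sigma$, the first three components of $v_4$ are $O(\sqrt\sigma)$. Orthogonality to $c_-$ shows that the fourth is $O(N\sqrt\sigma+\epsilon)=O(h)$. Thus $v_4=u+O(h)$ for a suitable choice of sign. ■

We next define the sets between which the iterates alternate. Let $U_\pm$ be the set of all $x$ whose gradient $g=Hx$ satisfies

$$g_5>0,\qquad0\le\sigma\langle c_\pm,x\rangle<h^3g_5,\qquad\Big|\frac{g_i}{g_5\,(c_\pm)_i}+1\Big|<h^{1/4}\quad(1\le i\le4).$$

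These sets are cones. The definitions of $H$ and $c_\pm$ show that

$$\sigma\langle c_\pm,H^{-1}g\rangle=\pm g_4+ag_5+O(h^3)\qquad\text{whenever }\|g\|=O(N).\tag{5.2}$$

In particular, $\sigma\langle c_\mp,x\rangle=(2+o(1))g_5$ on $U_\pm$, so $U_\pm\subset\Omega$.

We use the following criterion for membership, valid for small $h$:

$$\langle c_\pm,x\rangle=0,\quad Hx=r-\eta c_\pm,\quad r=u+O(h^{1/2})\qquad\Longrightarrow\qquad x\in U_\pm.\tag{5.3}$$

Indeed, (5.2) gives

$$\eta=\frac{\sigma\langle c_\pm,H^{-1}r\rangle}{\sigma\langle c_\pm,H^{-1}c_\pm\rangle}=1+O(h^{1/2}),$$

and the first four components of $c_\pm$ exceed $\frac12$ in absolute value. Taking $r=u$ and this value of $\eta$ produces a point of $U_+$. All nearby feasible points also belong to $U_+$, so $U_+$ has nonempty interior.

**Lemma 5.3** *There is an $h>0$, depending only on $\mu_0$, with the following property. If $x_k\in U_\pm$, $0<\alpha_k\le\frac16$, and the trust region is inactive, then the iteration takes seven conjugate gradient steps, $x_{k+1}\in U_\mp$, and*

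$$1-5\epsilon\le\frac{f(x_{k+1})}{f(x_k)}\le1-3\epsilon .$$

**Proof.** By symmetry and homogeneity, assume that $x_k\in U_+$ and that $g=Hx_k$ has $g_5=1$.

*The tolerance.* The definition of $U_+$, together with (5.2) and $\langle c_+,c_-\rangle=0$, gives $g_4=-a+O(h^3)$ and

$$\|g\|^2=(2N^2+3)(1+o(1)),\qquad\langle c_+,g\rangle<0,\qquad\langle c_-,g\rangle=o(1)N^2 .$$

Since $\xi^2(2N^2+3)=2.02$, the square of the tolerance is $2.02+o(1)$ both on $\mathbb R^5$ and on $W$.

*The Cauchy point.* The gradient at $x_k-\alpha_kg$ is $\bar g=(I-\alpha_kH)g$. It satisfies

$$\bar g_4=-a+O(h^3),\qquad\bar g_5=1+O(h^3).$$

The first three components of $g$ are multiplied by factors that are at most $1$ and at least $\frac12,\frac23,\frac56$, respectively. The constraint with normal $c_+$ holds strictly because $\langle c_+,g\rangle<0$, and the other holds strictly by (5.2). Thus $x_k^C=x_k-\alpha_kg$ is an interior point.

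*The first conjugate gradient run.* Apply Lemma 5.1 to $H$ and $\bar g$. Up to factors $1+o(1)$, the values of $\pi'$ at $3,2,1,\epsilon\sigma$ are $18,-4,2,6\sigma$. Also, $\pi'(\epsilon\sigma)/\pi'(\sigma)=-1+O(\sigma)$. Hence $z_i=O(\sigma)$ for $i\le3$, and

$$z_4=\frac1a+O(h^3),\qquad z_5=1+O(h^3),\qquad\frac{Hz}\sigma=\Big(\frac1{\bar g_1},-\frac3{\bar g_2},\frac3{\bar g_3},1,0\Big)+o(1).\tag{5.4}$$

The first three terms of $D$ are $O(N^2)=O(h^3/\sigma)$, so $D=(4+o(1))/\sigma$. Since $\epsilon\sigma D=O(h)$, the residuals $r_0,\dots,r_4$ all have fifth component $1+O(h^{1/2})$. Therefore

$$\|r_j\|^2=\frac{1+o(1)}{m_j},\qquad r_4=(1+O(h^{1/2}))\,z,\qquad m_4=\tfrac12+o(1).$$

By (5.4), the component of $Hz/\sigma$ orthogonal to $z$ is

$$\Big(\frac1{\bar g_1},-\frac3{\bar g_2},\frac3{\bar g_3},\frac12,-\frac12\Big)+o(1).$$

Hence $m_3=1/(4\Gamma+2)+o(1)$, where $\Gamma=\bar g_1^{-2}+9\bar g_2^{-2}+9\bar g_3^{-2}$. The bounds on $\bar g$ give

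$$1-o(1)\le\Gamma\le4+\Big(\frac{81}4+\frac{324}{25}\Big)\frac1{N^2}+o(1)\le17.3+o(1).$$

Thus $\frac1{72}\le m_3\le\frac15$ for small $h$. Since the $m_j$ sum to one, $m_j\le\frac{35}{72}+o(1)$ for all $j\le3$. We conclude that $\|r_j\|^2>2.05$ for $j\le3$, while $\|r_4\|^2=2+o(1)$. The run stops after exactly four steps.

The resulting step $w$ satisfies $((r_4)_4-\bar g_4)^2/\sigma\le\|w\|_H^2\le D$, and $\langle r_4,w\rangle=0$. Hence

$$-\langle\bar g,w\rangle=\|w\|_H^2=(4+o(1))/\sigma.\tag{5.5}$$

*The projected search.* The point $x'=x_k^C+w$ has gradient $r_4$. By (5.2) and (5.4), $\sigma\langle c_+,x'\rangle=2+o(1)$, while

$$\sigma\langle c_-,x'\rangle=(1+o(1))\Big(a-\frac1a+O(h^3)\Big)=-2h^2(1+o(1)).$$

As the normals are orthogonal,

$$y=P[x']=x'+\zeta c_-,\qquad\zeta=-\frac{\langle c_-,x'\rangle}{\|c_-\|^2}=\frac{N^2}{N^2+1}\cdot\frac{1+o(1)}h,$$

and $V(y)=W$. Both $f(y)-f(x')$ and $\langle\bar g,y-x'\rangle$ are $O(N^2/h^2)=O(h/\sigma)$. Thus (5.5) gives

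$$f(y)-f(x_k^C)=-\frac{2+o(1)}\sigma,\qquad\langle\bar g,y-x_k^C\rangle=-\frac{4+o(1)}\sigma.\tag{5.6}$$

Since $\mu_0<\frac12$, the search accepts $y$ when $h$ is small.

*The second conjugate gradient run.* The gradient at $y$ is $r_4+\zeta Hc_-$. In the basis of Lemma 5.2, its projection onto $W$ has components

$$\hat g_i=\langle v_i,r_4\rangle+\zeta\langle v_i,Hc_-\rangle .$$

That lemma, with $\|r_4\|=O(1)$ and $\theta_4N^2<h^3$, shows that

$$\hat g_4=1+O(h^{1/2}),\qquad\frac1{|\hat g_i|}=O(h),\qquad\frac{\hat g_i^2}{\theta_i}=O\Big(\frac{N^2}{h^2}\Big)\qquad(i\le3).$$

In particular, (2.3) fails at $y$, and a second run is made on $W$.

Apply Lemma 5.1 with $n=4$, marking its quantities with a hat. For $i\le3$ the factor $\theta_i-\theta_4$ cancels in $\hat\pi'(\theta_4)/\hat\pi'(\theta_i)$. The eigenvalues $\theta_1,\theta_2,\theta_3$ are at least $\frac34$ apart, so this ratio is $O(1)$. Hence

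$$\hat z_i=O(h)\quad(i\le3),\qquad\hat D=O(N^2/h^2)=O(h/\sigma),\qquad\hat m_3=1-O(h^2).$$

Since $\theta_4\hat D=O(h)$, each of $\hat r_0,\dots,\hat r_3$ has component $1+O(h^{1/2})$ along $v_4$. For $j\le2$ we have $\hat m_j=O(h^2)$, so $\|\hat r_j\|$ is at least of order $1/h$. On the other hand, $\hat r_3=u+O(h^{1/2})$. The run therefore stops after exactly three steps.

The final point $x^+$ lies in $W$ and has gradient $\hat r_3-\eta c_-$ for some $\eta$. By (5.3), $x^+\in U_-\subset\Omega$. The step satisfies (4.1) with equality, so it is accepted. The test (2.3) holds, and $x_{k+1}=x^+$.

*The decrease.* The Cauchy step reduces $f$ by $O(N^2)$, and the second run reduces it by at most $\hat D/2$. Both amounts are $O(h/\sigma)$. By (5.6), the total decrease is $(2+o(1))/\sigma$. Since

$$2f(x_k)=\langle g,H^{-1}g\rangle=\frac{1+O(\epsilon)}{\epsilon\sigma},$$

the relative decrease is $(4+o(1))\epsilon$. ■

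**Theorem 5.4** *There is a constant $C$, depending only on $\mu_0$, with the following property. Let $0<\xi\le\frac12$ and $\xi^2\kappa\ge2C$. There are a strictly convex quadratic problem with five variables, two bounds, condition number $\kappa$, and solution $x^*=0$ with $f(x^*)=0$, and a nonempty open cone $U\subset\Omega$, such that the method of this section satisfies*

$$f(x_{k+1})\ge\Big(1-\frac C{\xi^2\kappa}\Big)f(x_k),\qquad k\ge0,$$

*for every $x_0\in U$ that is sufficiently small relative to $\Delta_0$ and for all Cauchy steps with $\alpha_k\nu_2\le\frac12$. In particular, each reduction of $f$ by a factor of ten takes at least $\xi^2\kappa/C$ iterations.*

**Proof.** Take $h$ from Lemma 5.3 and $C=16/h^4$, and let $U$ be the interior of $U_+$ in problem (5.1). Then

$$\epsilon=\frac{3N^2}{h^3\kappa}\le\frac{3.03}{h^3\xi^2\kappa},$$

so $\epsilon\le h$ and $5\epsilon\le C/(\xi^2\kappa)$. All the points generated in Lemma 5.3 satisfy $f\le f(x_0)$, so the trust region stays inactive, and the lemma applies at every iteration. The last claim follows from $1-s\ge e^{-2s}$ for $0\le s\le\frac12$. ■

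After the scaling described in Section 4, Theorem 5.4 covers every allowed Cauchy step. Theorem 3.2 shows that the order $\xi^2\kappa$ cannot be increased. Theorem 3.1 shows that two bounds are needed, since with one bound $R$ tends to zero as $\xi\to0$ with $\xi^2\kappa$ fixed.

The example also accommodates the initial values in [13, Section 6]. On $U_\pm$,

$$\frac{\langle g,Hg\rangle}{\|g\|^2}=\frac{3N^2+3}{2N^2+3}+o(1)>1.3,$$

so (2.1) holds for $\alpha=\frac16$ and fails for $\alpha=\frac{10}6$. For the objective $f/6$, a Cauchy search that starts at $1$ and extrapolates by a factor of ten therefore returns $\alpha_k=1$ for every $k$. To allow $\Delta_0=\|\nabla f(x_0)\|$, add a nonnegative variable with a unit linear cost and start it at zero. Then $\Delta_0\ge1$, and nothing else changes.

We have not tried to make $C$ small. Theorem 5.4 does not cover the incomplete Cholesky preconditioner of TRON, which is an exact factorization for so small a problem. We also do not know whether conjugate gradient steps attain the order $\xi^4\kappa$ when $d=1$.

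## 6 The Stopping Test

The lower bounds arise because the right side of (2.3) includes gradient components that the Cauchy step has just released. These components can be left out. Let $Q_k$ be the orthogonal projection onto $V(x_k)$, and replace (2.3) by

$$\|P_k\nabla q_k(x_{k,m+1})\|\le\xi\,\|Q_k\nabla f(x_k)\|.\tag{6.1}$$

Tolerances based on the reduced gradient are customary in methods that work on one face at a time; see, for example, [2]. Here the two sides of the test may refer to different faces.

**Theorem 6.1** *Let $0<\xi<1$. Under the assumptions of Section 2, with (6.1) in place of (2.3), $R\le\xi$ for every $d$ and $\kappa$. For large $k$, each unpreconditioned conjugate gradient run reaches the tolerance in (6.1) within $O(\sqrt\kappa\log(2\kappa/\xi))$ steps.*

**Proof.** Relations (2.4) and (2.7) do not depend on the stopping test. Set $\tau_k=\|Q_kHe_k\|$. Since $e_k\in V(x_k)$, inequality (3.1) gives $\|e_k\|\le\tau_k/\nu_1$. Since $V(x_{k+1})\subset V_k$, relations (2.7) and (6.1) give

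$$\tau_{k+1}\le\|P_kHe_{k+1}\|\le(\xi+o(1))\,\tau_k .$$

Thus $R\le\xi$.

Any minor iterate $y$ has $q_k(y)\le0$, so (2.7) gives $\|y-x^*\|_H\le(1+o(1))\|e_k\|_H$. By (2.7) and (3.1), the initial residual of a run from $y$ is at most $(1+o(1))\sqrt\kappa\,\tau_k$. The tolerance is $(\xi+o(1))\tau_k$, and the matrix has condition number at most $\kappa+o(1)$. The standard Chebyshev bound for the conjugate gradient method completes the proof. ■

Far from the solution the right side of (6.1) may vanish. A safeguard of size $o(\|e_k\|)$, such as a multiple of $\|P_k\nabla f(x_k)\|^2$, can be added to it without affecting the proof.

If every minor iteration but the last moves to a smaller face, then a major iteration eventually has at most $d+1$ runs. For fixed $\xi$ and $d$, the test (6.1) thus needs $O(\sqrt\kappa\log(2\kappa))$ conjugate gradient steps per digit. The same is true of (2.3) under strict complementarity, because the two tests then eventually coincide. With two degenerate bounds and $\xi\le\frac12$, Theorem 5.4 shows that (2.3) can need order $\kappa$.
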